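\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers,sort&compress]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\ucb}{\mathtt{ucb}}
\newcommand{\regt}{\mathit{Reg}^{\mathtt{top}}}
\newcommand{\regu}{\mathit{Reg}^{\mathtt{wtd}}}
\newcommand{\alg}{AOA-RB}
\newcommand{\aalg}{AOA-RB-Adaptive}

\title{Compare with the Singletons: A Short Proof of Sharper Regret Bounds
for Rank-Breaking Assortment Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

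\begin{abstract}
Saha and Gaillard (2024) gave two rank-breaking algorithms for online assortment
optimization under Plackett--Luce choices. For $K$ items, horizon $T$ and scores
at most $\theta_{\max}$, they proved weighted regret bounds of
$O(\sqrt{\theta_{\max}KT}\log T)$ and
$O(\sqrt{\min\{\theta_{\max},K\}KT}\log T)$. We give one short proof of both
theorems, for the same algorithms with the same tuning. It yields the stronger
bound $8\sqrt{KT\log T}$ plus terms polylogarithmic in $T$, however large
$\theta_{\max}$ is. The new step is to compare the optimistic assortment with
each of its singletons. This bounds the regret directly by the errors in the
pairwise probabilities, so the proof needs no error bound on the scores, no
burn-in period and no choice of pivot. Their Top-$m$ bound also follows in a few
lines. The only result we import is the empirical Bernstein inequality for
i.i.d.\ samples.
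\end{abstract}

\section{Introduction}

A retailer or a recommender system usually learns about its users by watching
them choose from a small set of options. Each choice depends on everything that
was displayed, which makes individual items hard to assess. Under the
Plackett--Luce (PL) model, also called multinomial logit (MNL),
\emph{rank-breaking} removes this dependence: the chosen item is recorded as
having won a duel against each alternative, and the duels of a given pair behave
like tosses of a fixed coin.

\medskip\noindent
\textbf{Problem (Informal): Active Optimal Assortment (AOA).}
There are $K$ items with unknown scores $\theta_i\le\theta_{\max}$, where
$\theta_{\max}\ge1$, and a No-Choice option with score $\theta_0=1$. In each of
$T$ rounds the learner offers at most $m$ items and sees one PL choice. It
competes either with the $m$ highest-scoring items (Top-$m$) or with the set of
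largest expected revenue (Wtd-Top-$m$).

\medskip\noindent
\textbf{Related Works and Limitations.} Three lines of work bear on our proof.

\smallskip
\textbullet\ In operations research, Agrawal et al.~\cite{AAGZ} obtain regret
$\tilde O(\sqrt{KT})$ for $\theta_{\max}=1$ by repeating each assortment until
No-Choice is selected. For larger scores they add an exploration phase, and the
leading term becomes $\sqrt{\theta_{\max}KT\log(KT)}$ \cite[Thm.~4]{AAGZ}. Chen
and Wang~\cite{CW} prove a lower bound of $\Omega(\sqrt{KT})$ for $m\le K/4$ and
$T\ge K$.

\smallskip
\textbullet\ Saha and Gaillard~\cite{SG24} (conference version:~\cite{SG25}) use
rank-breaking to avoid the repetitions. Their main results are the weighted
regret bounds
\[
O\big(\sqrt{\theta_{\max}KT}\log T\big)
\qquad\text{and}\qquad
O\big(\sqrt{\min\{\theta_{\max},K\}KT}\log T\big),\qquad T\to\infty,
\]
for a basic algorithm and for a variant with adaptive pivots
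\cite[Thms.~6 and~7]{SG24}. They also bound the Top-$m$ regret by
$O(\theta_{\max}^{3/2}\sqrt{KT\log T})$ \cite[Thm.~4]{SG24}. Their proofs turn
errors on duel probabilities into errors on scores through $p\mapsto p/(1-p)$.
This map blows up near $1$, so a burn-in period is needed, and its length is
controlled by a second concentration bound on the number of duels. For adaptive
pivots these steps are redone for all pairs and for products of two estimates.
The later rank-breaking analyses that we know of also work with errors on
scores. Han et al.~\cite{Han} treat the offline problem under a sample-size
condition that grows with $\theta_{\max}$, and Chen et al.~\cite{CDLZ} treat
position effects with scores at most $1$.

\smallskip
\textbullet\ In combinatorial bandits, Wang and Chen~\cite{WC} showed the value
of bounding the regret of a round by a sum of estimation errors, each multiplied
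by the probability of observing the corresponding arm. Liu et al.~\cite{Liu}
simplified the summation of such bounds by replacing the probabilities with
indicators, a step that also appears in~\cite{SG24}. Their framework assumes
monotone rewards, which PL revenues are not, but we borrow their way of summing.

\medskip
This suggests a question:
\begin{center}
\emph{Can the regret be charged directly to the duel probabilities,\\
without ever bounding the error on a score?}
\end{center}

\noindent\textbf{Our Contributions.}
\begin{enumerate}
\item \textbf{A one-round inequality.} The regret of an optimistic assortment is
at most
\[
\sum_{i}\P(i\text{ duels No-Choice})\times
(\text{overestimate of the probability that $i$ wins that duel}),
\]
whatever the scores (Lemma~\ref{lem:key}). To our knowledge this inequality is
new. The other ingredients are standard, and we credit them where they are used.

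\item \textbf{One proof for both main theorems.} Summing the inequality gives the
leading term $8\sqrt{KT\log T}$ for both algorithms (Theorems~\ref{thm:wtd}
and~\ref{thm:adaptive}). This removes the factors $\sqrt{\theta_{\max}}$ and
$\sqrt{\min\{\theta_{\max},K\}}$, as well as a factor $\sqrt{\log T}$.
Lemmas 2, 3, 9, 10 and 11 of~\cite{SG24}, which control score errors and duel
counts, are no longer needed. No result of~\cite{SG24} is assumed.

\item \textbf{The Top-$m$ bound.} The same summation recovers the remaining
theorem of~\cite{SG24} at its original rate (Theorem~\ref{thm:top}).
\end{enumerate}

\section{Problem Setup}

\textbf{Notation.} Let $[K]=\{1,\dots,K\}$, $y_+=\max\{y,0\}$ and
$\Theta_S=\sum_{i\in S}\theta_i$. The horizon is $T\ge2$, and throughout
\[
x=2\log T,\qquad \ell=1+14x(1+\log T)=O(\log^2T).
\]

\subsection{Formulation and Feedback Model}
The scores $\theta\in[0,\theta_{\max}]^K$ are unknown, $\theta_0=1$, and the
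weights $r\in[0,1]^K$ are known. Fix $m\in[K]$, and call $S\subseteq[K]$
\emph{feasible} if $|S|\le m$. In round $t$ the learner picks a feasible $S_t$
and observes a winner $i_t$. Given the past and $S_t$, the winner equals
$i\in S_t\cup\{0\}$ with probability $\theta_i/(1+\Theta_{S_t})$.

\subsection{Performance Objectives}
The expected revenue of $S$ under scores $u\in[0,\infty)^K$ is
\[
\cR(S,u)=\frac{\sum_{i\in S}r_iu_i}{1+\sum_{i\in S}u_i}.
\]
As in the proofs of~\cite{SG24}, both regrets are taken in expectation:
\[
\regt_T=\E\sum_{t=1}^T\frac{\Theta_{S^*}-\Theta_{S_t}}{m},
\qquad
\regu_T=\E\sum_{t=1}^T\big(\cR(S^*,\theta)-\cR(S_t,\theta)\big).
\]
In the first, $S^*$ consists of $m$ items of highest score. In the second, it is
a feasible maximizer of $\cR(\cdot,\theta)$.

\section{AOA with PL: A Short Analysis for Both Objectives}

\subsection{Algorithm Design}\label{sec:alg}
We recall the basic algorithm of~\cite{SG24}, which we abbreviate as \alg.

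\medskip\noindent\textbf{Pairwise estimates.}
Distinct $i,j\in[K]\cup\{0\}$ \emph{duel} in round $t$ if both belong to
$S_t\cup\{0\}$ and $i_t\in\{i,j\}$. Let $n_{ij,t}$ count their duels before
round $t$, and let $\hat p_{ij,t}$ be the fraction won by $i$. This fraction
estimates $p_{ij}=\theta_i/(\theta_i+\theta_j)$. Set
\[
p^{\ucb}_{ij,t}=\hat p_{ij,t}
+\sqrt{\frac{2\hat p_{ij,t}(1-\hat p_{ij,t})x}{n_{ij,t}}}+\frac{3x}{n_{ij,t}},
\qquad
\gamma^{\ucb}_{ij,t}=\frac{p^{\ucb}_{ij,t}}{(1-p^{\ucb}_{ij,t})_+}\in(0,\infty],
\]
both being $+\infty$ when $n_{ij,t}=0$.

\medskip\noindent\textbf{Optimistic selection.}
The \emph{index} of item $i$ is $\theta^{\ucb}_{i,t}=\gamma^{\ucb}_{i0,t}$. For
Top-$m$, the algorithm offers $m$ items of largest index. For Wtd-Top-$m$, it
offers a feasible maximizer of $\cR(\cdot,\theta^{\ucb}_t)$. Ties are broken
arbitrarily.

\medskip\noindent\textbf{Infinite indices.}
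The value of $\cR$ at infinite indices is not specified in~\cite{SG24}. We read
$\infty$ as a large number: replace each infinite index by $M$, and offer a set
that is a maximizer for all sufficiently large $M$. Such a set exists because
the revenues are finitely many rational functions of $M$. Appendix~\ref{app:inf}
shows that the other natural readings affect only a lower-order term.

\subsection{Analysis: Concentration Lemmas}
We need two routine facts, whose short proofs are in Appendix~\ref{app:proofs}.
The first is the usual Bernstein confidence bound. Up to a constant it is
\cite[Lem.~1]{SG24}, and we prove it again.

\begin{lemma}\label{lem:conc}
Let $i\ne j$ in $[K]\cup\{0\}$ satisfy $\theta_i+\theta_j>0$. With probability
at least $1-3/T$, for all $t\le T$ with $n_{ij,t}\ge1$,
\begin{equation}\label{eq:conc}
p_{ij}\le p^{\ucb}_{ij,t}\le
p_{ij}+\sqrt{\frac{8p_{ij}(1-p_{ij})x}{n_{ij,t}}}+\frac{14x}{n_{ij,t}}.
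\end{equation}
\end{lemma}

For duels against No-Choice, write $p_i=p_{i0}$, $v_i=p_i(1-p_i)$,
$n_{i,t}=n_{i0,t}$ and $\bar p_{i,t}=\min\{p^{\ucb}_{i0,t},1\}$, so that
$\theta^{\ucb}_{i,t}=\bar p_{i,t}/(1-\bar p_{i,t})$. Define the widths
\[
g_i(0)=1,\qquad g_i(n)=\sqrt{8v_ix/n}+14x/n\quad(n\ge1).
\]
Let $\cE$ be the event that the conclusion of Lemma~\ref{lem:conc} holds for the
$K$ pairs $(i,0)$. Then $\P(\cE^c)\le3K/T$, and on $\cE$
\begin{equation}\label{eq:width}
p_i\le\bar p_{i,t}\le p_i+g_i(n_{i,t})\qquad\text{for all }i\in[K],\ t\le T.
\end{equation}
When $S$ is offered, an item $i\in S$ duels No-Choice with probability
\[
q_i(S)=\frac{1+\theta_i}{1+\Theta_S}.
\]
The second fact sums the widths above a threshold, in the manner
of~\cite{WC,Liu}. It holds because each counter $n_{i,t}$ is incremented from any
given value at most once.

\begin{lemma}\label{lem:sum}
For $\eta>0$, let
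$Z_t(\eta)=\sum_{i\in S_t}q_i(S_t)\big(g_i(n_{i,t})-\eta v_i\big)_+$.
For any learner,
\[
\E\sum_{t=1}^TZ_t(\eta)\le K\Big(\frac{8x}{\eta}+\ell\Big).
\]
\end{lemma}

\subsection{Analysis: Top-\texorpdfstring{$m$}{m} Objective}

\begin{theorem}[\alg, Top-$m$ regret]\label{thm:top}
With $B=1+\theta_{\max}$, \alg\ satisfies
\[
\regt_T\le8B^{3/2}\sqrt{KT\log T}+B^2K\ell+3BK.
\]
\end{theorem}

Since $B\le2\theta_{\max}$, this gives \cite[Thm.~4]{SG24}.

\begin{proof}
Work on $\cE$. Match the items $j\in S^*\setminus S_t$ bijectively with the
items $i\in S_t\setminus S^*$. For a matched pair, the selection rule and
\eqref{eq:width} give $p_j\le\bar p_{j,t}\le\bar p_{i,t}\le p_i+g_i(n_{i,t})$, so
\[
\theta_j-\theta_i=(1+\theta_j)(1+\theta_i)(p_j-p_i)\le B(1+\theta_i)g_i(n_{i,t}).
\]
For $i\in S_t$ we have $(1+\theta_i)v_i=p_i\le1$ and
$1+\theta_i\le mB\,q_i(S_t)$. Splitting $g_i\le\eta v_i+(g_i-\eta v_i)_+$
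therefore yields
\[
\frac{\Theta_{S^*}-\Theta_{S_t}}m
\le\frac Bm\sum_{i\in S_t}(1+\theta_i)g_i(n_{i,t})\le B\eta+B^2Z_t(\eta).
\]
Outside $\cE$ a round costs at most $B$. By Lemma~\ref{lem:sum},
$\regt_T\le B\eta T+B^2K(8x/\eta+\ell)+3BK$. Take $\eta=\sqrt{8xBK/T}$.
\end{proof}

\subsection{Analysis: Wtd-Top-\texorpdfstring{$m$}{m} Objective}
The weighted bounds rest on the following deterministic inequality.

\begin{lemma}[One-round inequality]\label{lem:key}
Let $u\in[0,\infty)^K$ satisfy $u_i\ge\theta_i$ for all $i$, and let $S$ be a
feasible maximizer of $\cR(\cdot,u)$. Then
\[
\cR(S^*,\theta)-\cR(S,\theta)
\le\sum_{i\in S}q_i(S)\Big(\frac{u_i}{1+u_i}-p_i\Big).
\]
\end{lemma}

\begin{proof}
Let $\rho=\cR(S,u)$. Clearing the denominator in $\cR(A,u)\le\rho$ gives
\begin{equation}\label{eq:lin}
\sum_{i\in A}(r_i-\rho)u_i\le\rho
\quad\text{for every feasible $A$, with equality for $A=S$.}
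\end{equation}
We use three choices of $A$. The choice $A=\{i\in S^*:r_i>\rho\}$ gives
$\sum_{i\in S^*}(r_i-\rho)\theta_i\le\sum_{i\in A}(r_i-\rho)u_i\le\rho$, that
is, $\cR(S^*,\theta)\le\rho$. The choice $A=\{i\}$ gives, after adding
$r_i-\rho$ to both sides,
\begin{equation}\label{eq:single}
(r_i-\rho)(1+u_i)\le r_i\le1.
\end{equation}
Finally, the equality for $A=S$, followed by \eqref{eq:single} and
$u_i\ge\theta_i$, gives
\[
(1+\Theta_S)\big(\rho-\cR(S,\theta)\big)
=\rho-\sum_{i\in S}(r_i-\rho)\theta_i
=\sum_{i\in S}(r_i-\rho)(u_i-\theta_i)
\le\sum_{i\in S}\frac{u_i-\theta_i}{1+u_i}.
\]
The $i$-th term on the right equals
$(1+\theta_i)\big(\frac{u_i}{1+u_i}-p_i\big)$. Divide by $1+\Theta_S$.
\end{proof}

\begin{rem}
The linearization \eqref{eq:lin} is classical~\cite{RSS}, and the optimism
property $\cR(S^*,\theta)\le\rho$ is known from \cite[Lem.~A.3]{AAGZ}. What we
add is the use of \eqref{eq:single}. Bounding $r_i-\rho$ by $1$ instead leaves
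the score error $u_i-\theta_i$, which is where the analysis of~\cite{SG24}
starts. That error is hard to control when $u_i$ is large, but
\eqref{eq:single} shows that its coefficient is then at most $1/(1+u_i)$.
\end{rem}

\begin{theorem}[\alg, weighted regret]\label{thm:wtd}
For all scores $\theta$ and all weights $r\in[0,1]^K$, \alg\ satisfies
\[
\regu_T\le8\sqrt{KT\log T}+K\ell+3K.
\]
\end{theorem}

This implies \cite[Thm.~6]{SG24}. No term depends on $\theta_{\max}$ or $m$, and
the leading term is within a factor $O(\sqrt{\log T})$ of the lower bound
of~\cite{CW}.

\begin{proof}
Let $u_t$ be the vector of indices, with infinite entries replaced by some
$M\ge\theta_{\max}$ so large that $S_t$ maximizes $\cR(\cdot,u_t)$. On $\cE$,
\begin{equation}\label{eq:sandwich}
\theta_i\le u_{i,t}\le\theta^{\ucb}_{i,t}\qquad\text{for all }i\in[K],\ t\le T.
\end{equation}
The upper bound says that $u_{i,t}/(1+u_{i,t})\le\bar p_{i,t}$. Hence, on $\cE$,
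Lemma~\ref{lem:key} and \eqref{eq:width} give
\[
\cR(S^*,\theta)-\cR(S_t,\theta)
\le\sum_{i\in S_t}q_i(S_t)g_i(n_{i,t})\le\eta+Z_t(\eta),
\]
where the last step uses
$\sum_{i\in S_t}q_i(S_t)v_i\le\sum_{i\in S_t}q_i(S_t)p_i
=\Theta_{S_t}/(1+\Theta_{S_t})\le1$.
Outside $\cE$ a round costs at most $1$. By Lemma~\ref{lem:sum},
\[
\regu_T\le\eta T+\frac{8xK}{\eta}+K\ell+T\,\P(\cE^c).
\]
Take $\eta=\sqrt{8xK/T}$, and recall that $x=2\log T$ and $T\,\P(\cE^c)\le3K$.
\end{proof}

\section{Generalization: Adaptive Pivot Selection}

The second algorithm of~\cite{SG24}, \aalg, may compare item $i$ with No-Choice
through any pivot $j$. With $\gamma^{\ucb}_{jj,t}=1$, it uses the indices
\[
\hat\theta^{\ucb}_{i,t}
=\min_{j\in[K]\cup\{0\}}\gamma^{\ucb}_{ij,t}\,\gamma^{\ucb}_{j0,t}
\]
and offers a feasible maximizer of $\cR(\cdot,\hat\theta^{\ucb}_t)$.

\begin{theorem}[\aalg, weighted regret]\label{thm:adaptive}
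For all scores $\theta$ and all weights $r\in[0,1]^K$, \aalg\ satisfies
\[
\regu_T\le8\sqrt{KT\log T}+K\ell+3K^2.
\]
\end{theorem}

In particular, $\regu_T=O(\sqrt{\min\{\theta_{\max},K\}KT}\log T)$ as
$T\to\infty$, which is \cite[Thm.~7]{SG24}.

\begin{proof}
The previous proof used the indices only through \eqref{eq:sandwich}, so we
check that property. Let $\cE'\subseteq\cE$ be the event that the conclusion of
Lemma~\ref{lem:conc} holds for all $i\in[K]$ and $j\ne i$ with
$\theta_i+\theta_j>0$. There are at most $K^2$ such pairs, so $\cE'$ fails with
probability at most $3K^2/T$.

The pivot $j=0$ shows that $\hat\theta^{\ucb}_{i,t}\le\theta^{\ucb}_{i,t}$. For
the lower bound, we may assume $\theta_i>0$. On $\cE'$, a pivot with
$\theta_j>0$ gives
$\gamma^{\ucb}_{ij,t}\gamma^{\ucb}_{j0,t}\ge(\theta_i/\theta_j)\theta_j=\theta_i$,
and a pivot with $\theta_j=0$ gives $+\infty$ because $p_{ij}=1$. Thus
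\eqref{eq:sandwich} holds on $\cE'$, and the proof of Theorem~\ref{thm:wtd}
applies with $\cE'$ in place of $\cE$.
\end{proof}

\section{Conclusion}

The three regret theorems of Saha and Gaillard can be proved without bounding
the error on any score. For the weighted objective, a comparison with singletons
shows that each estimation error costs at most its size times the probability
that the estimate receives a new sample. A weak No-Choice option may slow down
the estimation of the scores, but the worst-case regret remains
$\tilde O(\sqrt{KT})$.

\medskip\noindent\textbf{Future Works.}
Our bounds for the two algorithms have the same leading term, so they do not
explain the advantage of adaptive pivots seen in the experiments
of~\cite{SG24}. An instance-dependent analysis might. We also leave open the
best dependence on $\theta_{\max}$ for the Top-$m$ objective.

\appendix

\section{Preliminaries: The Empirical Bernstein Inequality}

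We use the Bernoulli case of \cite[Thm.~1]{AMS}. Let $n\ge1$ be fixed, let
$x>0$, and let $\hat p$ be the mean of $n$ i.i.d.\ Bernoulli$(p)$ variables.
With probability at least $1-3e^{-x}$,
\begin{equation}\label{eq:bern}
|\hat p-p|\le b:=\sqrt{\frac{2\hat p(1-\hat p)x}{n}}+\frac{3x}{n}.
\end{equation}

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:conc}}

\begin{proof}
Write $p=p_{ij}$ and $v=p(1-p)$. Given the past, the offered set and the fact
that $i$ and $j$ duel, item $i$ wins with probability $p$. So, as in~\cite{SGo},
the process has the same law if we draw an i.i.d.\ Bernoulli$(p)$ sequence in
advance and let its $n$-th term decide the $n$-th duel of this pair. By a union
bound, \eqref{eq:bern} holds for the first $T$ prefixes of this sequence with
probability at least $1-3Te^{-x}=1-3/T$.

On that event, take $n=n_{ij,t}\ge1$ and $a=x/n$. Then
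$p\le p^{\ucb}_{ij,t}=\hat p+b\le p+2b$. Since
$\hat p(1-\hat p)\le v+|\hat p-p|\le v+b$, we have $(b-3a)^2\le2a(v+b)$, that
is, $(b-4a)^2\le2av+7a^2$. Hence $b\le\sqrt{2av}+7a$, which gives
\eqref{eq:conc}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sum}}

\begin{proof}
Fix $i$, let $h(n)=(g_i(n)-\eta v_i)_+$, and set $q_i(S)=0$ for $i\notin S$.
Given the past and $S_t$, the increment $n_{i,t+1}-n_{i,t}\in\{0,1\}$ has mean
$q_i(S_t)$. Therefore
\begin{align*}
\E\sum_{t=1}^Tq_i(S_t)h(n_{i,t})
&=\E\sum_{t=1}^T(n_{i,t+1}-n_{i,t})h(n_{i,t})\le\sum_{n=0}^{T-1}h(n)\\
&\le1+\sum_{n=1}^{T-1}\frac{14x}{n}
+\int_0^\infty\Big(\sqrt{8v_ix/s}-\eta v_i\Big)_+\,ds
\le\ell+\frac{8x}{\eta}.
\end{align*}
The integral vanishes if $v_i=0$. Otherwise we used
$\int_0^\infty(\sqrt{c/s}-\varepsilon)_+\,ds=c/\varepsilon$ for
$c,\varepsilon>0$. Sum over $i\in[K]$.
\end{proof}

\section{Other Readings of an Infinite Index}\label{app:inf}

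This appendix is not used above. It shows that our reading of $\infty$ in
Section~\ref{sec:alg} plays no role in the asymptotic statements. For example,
one could instead give each set the limit of its revenue as $M\to\infty$ and
break ties arbitrarily, or always prefer sets that contain an item of infinite
index.

\begin{proposition}
Define $\cR(S,u)$ in any way for sets $S$ containing an item of infinite index,
subject only to $\cR(\{i\},u)\ge r_i$ when $u_i=\infty$, and let the algorithms
offer any feasible maximizer. Then Theorems~\ref{thm:wtd}
and~\ref{thm:adaptive} hold with the additional term
$2(1+m\theta_{\max})K(16x+\ell)=O(mK\theta_{\max}\log^2T)$.
\end{proposition}

\begin{proof}
Work on $\cE$, or on $\cE'$ for the adaptive algorithm. Suppose first that all
indices in $S_t$ are finite, and let $\rho$ be the optimistic revenue of $S_t$.
Then \eqref{eq:lin} holds for feasible sets with finite indices, and every item
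of infinite index has $r_i\le\rho$. So \eqref{eq:lin} holds for all feasible
sets once $\infty$ is replaced by any $M\ge\theta_{\max}$. Thus $S_t$ maximizes
$\cR(\cdot,u_t)$, and the round costs at most $\eta+Z_t(\eta)$ as before.

Suppose instead that some $i\in S_t$ has infinite index. Then $\bar p_{i,t}=1$,
so $g_i(n_{i,t})\ge1-p_i$ by \eqref{eq:width}. Since $v_i\le1-p_i$,
\[
Z_t(1/2)\ge q_i(S_t)\,\frac{1-p_i}{2}=\frac1{2(1+\Theta_{S_t})}.
\]
The round therefore costs at most $1\le2(1+m\theta_{\max})Z_t(1/2)$. Apply
Lemma~\ref{lem:sum} with $\eta=1/2$ to sum over these rounds.
\end{proof}

\end{document}
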